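# On the Asymptotic Cost of Steady-State Tightening for the Maximal Admissible Set of Linear Time-Invariant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal admissible set (MAS) of a stable, observable, discrete-time linear system with constant input and polytopic constraints may need infinitely many inequalities. The standard remedy tightens the steady-state constraint by a factor $1-\epsilon$. We ask what this remedy costs for a fixed system as $\epsilon\to0$, and whether another approximation could be cheaper. We assume a nondegeneracy condition that holds for every single-output system and, in general, for almost all constraint limits. We prove that tightening uses the fewest inequalities, up to an additive constant, among all polyhedra between the MAS and its $(1-\epsilon)$-multiple. The cost is governed by an explicit *critical radius* $\mu$. For a single output with nonzero DC gain and generic eigenvalues, $\mu$ is the largest positive eigenvalue strictly below the spectral radius, and the admissibility index is $\ln(1/\epsilon)/\ln(1/\mu)+O(1)$. If such a system has no eigenvalue of this kind, no tightening is needed. For these systems we also bound the index to within an additive constant without solving linear programs.

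## I. Introduction

Consider the system
$$x(t+1)=Ax(t)+Bu,\qquad y(t)=Cx(t)+Du, \tag{1}$$
with state $x(t)\in\mathbb R^n$, constant input $u$, and output $y(t)\in\mathbb R^q$. The matrix $A$ is asymptotically stable and $(A,C)$ is observable. The output must remain in a compact polytope,
$$y(t)\in\mathbb Y=\{y: f_jy\le 1,\ j=1,\dots,n_c\}. \tag{2}$$
The *maximal admissible set* $O_\infty$ consists of the pairs $(x(0),u)$ for which (2) holds at all times [1]. It is the basic ingredient of reference and command governors [2].

Since $O_\infty$ need not be a polyhedron, it is customary to follow Gilbert and Tan [1] and use
$$\widetilde O_\infty(\epsilon)=\{(x(0),u)\in O_\infty: H_0u\in(1-\epsilon)\mathbb Y\},$$
where $H_0=C(I-A)^{-1}B+D$. The *admissibility index* $t^*(\epsilon)$ is the least $T$ such that the condition $H_0u\in(1-\epsilon)\mathbb Y$ and the constraints at times $0,\dots,T$ describe this set. It is finite for $0<\epsilon<1$. We also allow $\epsilon=0$, where it may be infinite.

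Ossareh and Kolmanovsky [3] gave two a priori upper bounds on $t^*(\epsilon)$, one from matrix power series and one from Lyapunov level sets. The bounds grow as $\epsilon\to0$ at a rate tied to the spectral radius of $A$, and [3] suggests that the index itself likely behaves in a similar way. This leaves open what tightening actually costs, and whether that cost can be avoided.

To make the question precise, note that $\mathcal P=\widetilde O_\infty(\epsilon)$ satisfies
$$(1-\epsilon)O_\infty\subseteq\mathcal P\subseteq O_\infty. \tag{3}$$
Let $N(\epsilon)$ be the least number of linear inequalities that describe $\widetilde O_\infty(\epsilon)$. Let $N_{\min}(\epsilon)$ be the least number that describe any polyhedron satisfying (3), invariant or not.

Under a nondegeneracy condition on the steady-state constraints (Assumption 2), this paper determines $t^*$, $N$ and $N_{\min}$ up to additive constants. In particular,
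$$N(\epsilon)=N_{\min}(\epsilon)+O(1),$$
with no condition on the eigenvalues beyond stability. The growth rate is set by a critical radius $\mu$. For a single output with $H_0\neq0$ and generic eigenvalues, $\mu$ is the largest positive eigenvalue strictly below the spectral radius, and
$$t^*(\epsilon)=\frac{\ln(1/\epsilon)}{\ln(1/\mu)}+O(1). \tag{4}$$
If no such eigenvalue exists, then $t^*(0)<\infty$. Repeated eigenvalues can add a $\ln\ln(1/\epsilon)$ term, which we identify outside one exceptional class of spectra. In that class the leading rate holds as a limit superior, and the limit can fail to exist.

The closest mathematical work concerns recursions with nonnegative coefficients. These were characterized by Roitman and Rubinstein [4], with a correction by Benvenuti and Farina [5], and are closely tied to the polyhedrality of reachable cones [6], [7]. Our condition $\mu=0$ is essentially theirs, so for a single output the criterion for $t^*(0)<\infty$ is a translation of that theory. Positive eigenvalues also govern the termination of linear loops [8]. To our knowledge, the growth laws, the optimality of tightening, and the algorithm below are new.

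Section II studies late peaks of unforced responses. Section III applies the results to (1), presents the algorithm, and compares it with [3]. Section IV concludes.

Throughout, $S$ is the shift $(Sw)(t)=w(t+1)$, and $\|w\|=\sup_{t\ge0}|w(t)|$. A *positive* root is a real root greater than zero. The letters $c$ and $K$ denote positive constants that may change between occurrences. All constants, including those in $O(\cdot)$, may depend on the system and on $\mathbb Y$, but not on time or on $\epsilon$.

## II. Main Results: Unforced Systems

Let $\Delta$ be a real monic polynomial whose roots have largest modulus $\rho<1$ (put $\rho=0$ if $\Delta=1$). Let $\mathcal V$ be the space of real sequences with $\Delta(S)w=0$. These are the free responses of an observable single-output system with characteristic polynomial $\Delta$.

We say that $w$ has a *record* at $T$ if $w(T)>0$ and $w(T)>w(t)$ for all $t<T$. Define
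$$\eta(T)=\sup\{w(T): w\in\mathcal V,\ \|w\|\le1,\ w\text{ has a record at }T\},$$
$$\psi(T)=\max\Big\{w(T)-\sup_{t\ne T}w(t): w\in\mathcal V,\ \|w\|\le1\Big\},$$
with $\sup\emptyset=0$. The first quantity measures how high a late record can be. The second measures how far a late peak can rise above all other samples. Every $w\in\mathcal V$ tends to zero, so $0\le\psi\le\eta$.

Fix $\zeta\in(\rho,1)$. On $\mathcal V$ we have $\|S^tw\|\le\min\{1,K\zeta^t\}\|w\|$. Shifting therefore shows that $\eta$ and $\psi$ are nonincreasing and that
$$\eta(T+t)\le K\zeta^t\eta(T),\qquad \psi(T+t)\le K\zeta^t\psi(T). \tag{5}$$
For $\epsilon\ge0$ let
$$\tau(\epsilon)=\min\{T\ge0:\eta(T)\le\epsilon\},$$
with $\min\emptyset=\infty$. By (5), for each fixed $c>0$,
$$\tau(c\epsilon)=\tau(\epsilon)+O(1)\qquad(\epsilon>0). \tag{6}$$

### A. The Critical Radius

Call a root of $\Delta$ *dominant* if its modulus is $\rho$. We distinguish four types.

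- **Type I:** $\rho$ is not a positive root. Put $p=1$.
- **Type II:** $\rho$ is a positive root, all dominant roots are simple, and they all satisfy $\lambda^p=\rho^p$ for some integer $p\ge1$. Take the least such $p$.
- **Type III:** $\rho>0$ is the only dominant root, and it has multiplicity $k\ge2$.
- **Type IV:** all remaining cases. Here $\rho$ is a positive root, it is not the only dominant root, and some dominant root is multiple or has an argument that is an irrational multiple of $\pi$.

In Types I and II, a root $\lambda$ is *critical* if $|\lambda|<\rho$ and $\lambda^p$ is positive. The *critical radius* $\mu$ is the largest modulus of a critical root, or zero if there is none. When $\mu>0$, let $\kappa+1$ be the largest multiplicity of a critical root of modulus $\mu$.

In Types III and IV, put $\mu=\rho$. In Type III, put $\kappa=k-3$.

We call the roots *generic* if they are simple and only conjugate roots share a modulus. Then $\Delta$ is of Type I or II with $p=1$, and $\mu$ is the largest positive root below $\rho$, if one exists, with $\kappa=0$.

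The idea is to remove the noncritical modes by an expansion with nonnegative coefficients. The next lemma belongs to the theory of [4], [5]. We include a short constructive proof.

**Lemma 1.** *Let $E$ be a real monic polynomial without positive roots, and let $r>0$ exceed the moduli of its roots. Then $(s-r)E(s)$ divides a polynomial*
$$F(s)=s^M-\sum_{i=0}^{M-1}\alpha_is^i,\qquad \alpha_i\ge0. \tag{7}$$
*Moreover, $\sum_i\alpha_i r_1^{\,i-M}\le r/r_1$ for every $r_1>r$.*

*Proof.* Roots at zero can be restored at the end by multiplying $F$ by a power of $s$. So assume $E>0$ on $[0,\infty)$. By Pólya's theorem [9, Thm. 56], all coefficients of $P=(1+s)^lE$ are positive for some $l$.

Let $R_M$ be the remainder of $s^M$ modulo $E$. Its coefficients evolve under the companion matrix of $E$, so they are $o(r^M)$. Set
$$F=s^M-R_M-c_MP,\qquad c_M=\frac{r^M-R_M(r)}{P(r)}\sim\frac{r^M}{P(r)}.$$
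Then $E$ divides $F$ and $F(r)=0$. For large $M$, the polynomial $R_M+c_MP$ has positive coefficients and degree less than $M$. The last claim follows from $\sum_i\alpha_ir^{i-M}=1$. ∎

In Types I and II, write $\Delta=\Delta_c\Delta_o$, where $\Delta_c$ collects the critical roots. Then
$$\Delta_o\text{ divides some }F\text{ of the form (7) with } a:=\sum_i\alpha_i<1. \tag{8}$$
In Type I, apply the lemma with $E=\Delta_o$ and $r\in(\rho,1)$. In Type II, take $r=\rho^p$ and $E(s)=\prod(s-\lambda^p)$, where $\lambda$ runs over the nondominant roots of $\Delta_o$ with multiplicity. Then replace $s$ by $s^p$.

### B. The Height of a Late Record

**Theorem 1.** *The following hold, with asymptotics taken as $\epsilon\to0$.*

*(a) If $\mu=0$, then $\tau(0)<\infty$.*

*(b) If $\mu>0$ and $\Delta$ is of Type I, II or III, then $cT^\kappa\mu^T\le\eta(T)\le KT^\kappa\mu^T$ for large $T$. Consequently,*
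$$\tau(\epsilon)=\frac{\ln(1/\epsilon)+\kappa\ln\ln(1/\epsilon)}{\ln(1/\mu)}+O(1). \tag{9}$$

*(c) In Type IV, $\limsup\tau(\epsilon)/\ln(1/\epsilon)=1/\ln(1/\mu)$. If the roots are also algebraic numbers, then $\tau(\epsilon)=\ln(1/\epsilon)/\ln(1/\mu)+O(\ln\ln(1/\epsilon))$.*

*Proof.* A response with a positive value has a record at the first time it attains its maximum. Since $\eta$ is nonincreasing, every nonzero $w\in\mathcal V$ satisfies
$$w(t)\le0\text{ for all }t<T\quad\Longrightarrow\quad \eta(T)\ge\frac{\sup_t w(t)}{\|w\|}. \tag{10}$$
All lower bounds will come from (10).

*Upper bound in Types I and II.* Take $F$ from (8). Let $w$ have a record at $T\ge M$, with $\|w\|\le1$, and put $v=F(S)w$. Then
$$v(T-M)=w(T)-\sum_i\alpha_iw(T-M+i)\ge(1-a)w(T)>0.$$
Also $\Delta_c(S)v=0$ and $\|v\|\le2$. If $\mu=0$, then $v=0$, so no such record exists. This proves (a). Otherwise the modal expansion gives $|v(t)|\le Kb(t)$, where
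$$b(t)=(t+1)^\kappa\mu^t.$$
Hence $\eta(T)\le KT^\kappa\mu^T$.

*Lower bound in Types I and II.* The positive sequence $b(t)\rho^{-t}$ eventually decreases to zero. So for large $T$,
$$b(T)\rho^{t-T}\le b(t),\qquad 0\le t\le T. \tag{11}$$
In Type I, we have $b\in\mathcal V$. Take a dominant root $\rho e^{\mathrm i\theta}$ and set
$$w(t)=b(T)\rho^{t-T}\cos\big(\theta(t-T-1)\big)-b(t).$$
Then $\|w\|\le K$, and $w(t)\le0$ for $t\le T$ by (11). Furthermore, $w(T+1)=(\rho-\mu+o(1))b(T)$, so $\eta(T)\ge cb(T)$.

In Type II, let $\mu e^{\mathrm i\phi}$ be a critical root of multiplicity $\kappa+1$. Put $g(t)=\sum_\theta(1-\cos\theta t)$, summed over the arguments of the dominant roots. This sequence is $p$-periodic, zero at multiples of $p$, and positive elsewhere. Choose a constant $\Lambda$ with $\Lambda\rho^tg(t)\ge2b(t)$ whenever $p\nmid t$, and set
$$w(t)=b(T)\rho^{t-T}-b(t)\cos\phi t-\Lambda\rho^tg(t).$$
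Then $w\in\mathcal V$ and $\|w\|\le K$. Since $\cos\phi t=1$ at multiples of $p$, (11) gives $w(t)\le0$ for all $t\le T$. If $T+l$ is the multiple of $p$ with $1\le l\le p$, then $w(T+l)=(\rho^l-\mu^l+o(1))b(T)$. Again $\eta(T)\ge cb(T)$.

*Type III.* If $\|w\|\le1$, then $w(t)=P(t)\rho^t+O(\rho_1^t)$ for a fixed $\rho_1<\rho$, where $P$ has bounded coefficients and degree at most $k-1$. The polynomial
$$t\,\big(P(t)-P(t-1)\big)-(k-1)P(t)$$
has degree at most $k-2$. It follows that
$$\rho\, w(T-1)=\Big(1-\frac{k-1}{T}\Big)w(T)+O(T^{k-3}\rho^T).$$
At a record, $w(T-1)<w(T)$, so
$$\Big(1-\rho-\frac{k-1}{T}\Big)w(T)\le KT^{k-3}\rho^T.$$
For the lower bound, apply (10) to $w(t)=(t-T+1)(t+1)^{k-2}\rho^t$, whose norm is at most $KT$. Inverting the two-sided bounds on $\eta$ gives (9).

*Type IV.* The modal expansion gives $\eta(T)\le KT^{\deg\Delta}\rho^T$ for $T\geq1$. If a dominant root $\rho e^{\mathrm i\theta}$ is multiple ($\theta=0$ is allowed), apply (10) to
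$$w(t)=\rho^t\big(t\cos(\theta(t-T))-T+1\big).$$
This gives $\eta(T)\ge c\rho^T/T$, which proves (c) in this case.

Otherwise, some dominant root has $\theta/2\pi$ irrational. Put $\delta_T=\min_{1\le l\le T}(1-\cos l\theta)$ and apply (10) to
$$w(t)=\rho^t\big(\cos(\theta(t-T))-1+\delta_T\big).$$
This gives $\eta(T)\ge\delta_T\rho^T/2$.

By Hurwitz's theorem, there are infinitely many $Q$ for which $\theta/2\pi$ lies within $1/(2Q^2)$ of a reduced fraction with denominator $Q$. For such $Q$ and $1\le l<Q$, the number $l\theta/2\pi$ is at least $1/(2Q)$ from every integer. Thus $\delta_{Q-1}\ge2/Q^2$, which proves the claim about the limit superior.

If the roots are algebraic, then $e^{\mathrm i\theta}$ is algebraic and is not a root of unity. Baker's theorem [10, Thm. 3.1] then gives $|e^{\mathrm il\theta}-1|\ge l^{-K}$ for $l\ge2$. Hence $\delta_T\ge T^{-K}$ for large $T$, which completes the proof. ∎

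**Remark 1.** The limit superior in (c) need not be a limit. Let the roots be $\rho$ and $\rho e^{\pm\mathrm i\theta}$. For $\|w\|\le1$ we have $|\rho^{-T}w(T)-w(0)|\le K|e^{\mathrm iT\theta}-1|$. Since $w(0)<w(T)$ at a record with $T\geq1$, it follows that $\eta(T)\le K|e^{\mathrm iT\theta}-1|$. If $\theta/\pi$ is irrational and $|e^{\mathrm iT\theta}-1|\le e^{-T^2}$ infinitely often, then $\liminf\tau(\epsilon)/\ln(1/\epsilon)=0$.

**Remark 2.** The constants are not uniform in $\Delta$. If $re^{\mathrm i\theta}$ is a root with $r>0$ and $0<\theta<\pi$, then (10) applied to $-r^t\sin\theta t$ gives $\tau(0)>\pi/\theta$.

### C. From Records to Isolated Peaks

A record may be nearly tied with other samples. We now show that all near ties can be removed at the price of a bounded shift in time. This step will yield the optimality of tightening.

**Theorem 2.** *For $\Delta$ of any type, there is an integer $L_0$ such that*
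$$\eta(T+L_0)\le\psi(T)\le\eta(T)\qquad\text{for all }T\ge0.$$

*Proof.* Only the first inequality needs proof, and Theorem 1(a) settles the case $\mu=0$. If $\mu>0$, then $\Delta$ has a positive root. Let $\nu$ be the largest one, let $k$ be its multiplicity, and now put $b(t)=(t+1)^{k-1}\nu^t\in\mathcal V$.

Choose $r\in(\rho,\zeta)$. Apply Lemma 1 to the factor of $\Delta$ containing all roots that are not positive, and obtain $F$ of degree $M$. Fix an integer $L$ such that
$$\zeta^L\le\tfrac14,\qquad \nu^{-l}(l+1)^{1-k}\ge2\zeta^{-l}\quad\text{for all }l\ge L. \tag{12}$$
Let $w$ have a record at $T\ge\max\{M,L\}$, with $\|w\|\le1$.

*Step 1: an exponential envelope.* Let $T'$ maximize $w(t)\zeta^{-t}$ over $t\ge T$, and put $h=w(T')>0$. Because $T$ is a record,
$$w(t)\le h\zeta^{t-T'}\qquad\text{for all }t\ge0. \tag{13}$$
The sequence $F(S)w$ contains only modes of positive roots. Lemma 1 and (13) therefore give
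$$(1-r/\zeta)\,h\le(F(S)w)(T'-M)\le Kb(T'). \tag{14}$$

*Step 2: confining the near ties.* Put
$$v=w-\frac{h}{2b(T')}\,b.$$
By (14), $\|v\|\le K$. Also $v(T')=h/2$. For $0\le l\le T'$ we have $b(T'-l)/b(T')\ge\nu^{-l}(l+1)^{1-k}$. Hence (12) and (13) give $v(t)\le0$ for $t\le T'-L$, and $v(t)\le h/4$ for $t\ge T'+L$.

Let $H=\max_t v(t)\ge h/2$. Then $v\le H/2$ outside the window $W=\{T'-L,\dots,T'+L\}$, which has $d=2L+1$ points.

*Step 3: breaking the ties.* Put $\delta_i=(H/2)(2d)^{-i}$, and consider the $d$ intervals $[\delta_{i+1},\delta_i)$ for $0\le i<d$. The number $H-v(t)$ can lie in one of them only if $t\in W$, and it equals zero for some $t\in W$. So one interval, say the $i$-th, contains none of these numbers.

Let $G=\{t:H-v(t)<\delta_{i+1}\}$. This is a nonempty subset of $W$, and $v\le H-\delta_i$ outside $G$. With $T_1=T'-L$, define
$$\bar v(t)=\sum_{l\in G}v(t+l-T_1).$$
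Then $\bar v\in\mathcal V$, $\|\bar v\|\le K$, and
$$\bar v(T_1)\ge|G|H-d\,\delta_{i+1}=|G|H-\delta_i/2.$$
A nonempty finite set of integers contains no nonzero translate of itself. Hence $\bar v(t)\le|G|H-\delta_i$ for $t\ne T_1$. Since $\delta_i\ge(h/4)(2d)^{-d}$, we obtain $\psi(T'-L)\ge ch$.

*Step 4: returning to time $T$.* By (5) and (13),
$$\psi(T-L)\ge c\,\zeta^{T-T'}h\ge c\,w(T).$$
Thus $\psi(T-L)\ge c\,\eta(T)$ for $T\ge\max\{M,L\}$. By monotonicity, $\psi(T)\ge c\,\eta(T+M+L)$ for all $T\ge0$. A further bounded shift absorbs $c$, again by (5). ∎

## III. Main Results: Systems with Constant Input

We return to (1) and (2).

**Assumption 1.** The matrix $A$ is asymptotically stable, $(A,C)$ is observable, and $\mathbb Y$ is compact.

To identify the constraints that limit the steady state, put
$$\sigma_j=\sup\{f_jH_0u: f_iH_0u\le1\text{ for all }i\ne j\}.$$

**Assumption 2.** For every $j$, $\sigma_j\ne1$.

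Thus each steady-state constraint is either irredundant ($\sigma_j>1$) or never active ($\sigma_j<1$). For an irredundant description of $\mathbb Y$, this is automatic if $q=1$ or if $H_0$ has full row rank. In general it holds for almost all constraint limits, since the $j$-th condition excludes at most one value of the $j$-th limit when the others are fixed.

Let $J=\{j:\sigma_j>1\}$. In the coordinates $z=x(0)-(I-A)^{-1}Bu$, the $j$-th constraint at time $t$ reads
$$w_j(t):=f_jCA^tz\le1-f_jH_0u.$$
We call this *constraint $(j,t)$*. Its *slack* is the right side minus the left side.

Let $\Delta_j$ be the monic polynomial of least degree with $f_jC\Delta_j(A)=0$. The map $z\mapsto w_j$ has rank $\deg\Delta_j$, so it is onto the corresponding space $\mathcal V_j$. We write $\eta_j,\psi_j,\tau_j,\mu_j$ for the quantities of Section II. A maximum over an empty $J$ is taken to be zero.

### A. Complexity and Optimality of Tightening

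**Theorem 3.** *Suppose Assumptions 1 and 2 hold. As $\epsilon\to0$,*
$$t^*(\epsilon)=\max_{j\in J}\tau_j(\epsilon)+O(1),$$
$$N(\epsilon)=\sum_{j\in J}\tau_j(\epsilon)+O(1),\qquad N_{\min}(\epsilon)=\sum_{j\in J}\tau_j(\epsilon)+O(1).$$
*At $\epsilon=0$, each of the three quantities is finite if and only if $\tau_j(0)<\infty$ for all $j\in J$.*

*Proof. Upper bounds.* Let $0\le\epsilon<1$. Suppose that $H_0u\in(1-\epsilon)\mathbb Y$ and that $y(t)\in\mathbb Y$ for $t<n$. By observability, $z$ lies in a bounded set independent of $\epsilon$. Hence $\|w_j\|\le K$, and $w_j(t)\to0$ uniformly.

If $j\notin J$, then $1-f_jH_0u\ge1-\sigma_j>0$. So constraint $(j,t)$ holds for all $t\ge n_0$, where $n_0\ge n$ is a constant.

If $j\in J$ and the $j$-th constraint is first violated at time $T$, then $w_j$ has a record at $T$ with $w_j(T)>\epsilon$. Therefore $\eta_j(T)>\epsilon/K$, that is, $T<\tau_j(\epsilon/K)$.

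It follows that $\widetilde O_\infty(\epsilon)$ is described by the $n_c$ steady-state inequalities, the constraints with $t<n_0$, and the constraints with $j\in J$ and $t<\tau_j(\epsilon/K)$. Together with (6) and $N_{\min}\le N$, this proves the upper bounds.

*Lower bounds.* For $j\in J$, scaling an input that witnesses $\sigma_j>1$ gives $u_j$ with
$$f_jH_0u_j=1,\qquad f_iH_0u_j\le1-2\delta\quad(i\ne j),$$
for a common constant $\delta\in(0,1/2)$. Fix $c_0\in(0,1)$ so that every $w\in\mathcal V_j$ with $\|w\|\le c_0$ is produced by some $z$ satisfying $|f_iCA^tz|\le\delta$ for all $i$ and $t$.

Let $0\le\epsilon<\delta/2$. Call $(j,T)$ *essential* if $j\in J$ and $c_0\psi_j(T)>2\epsilon$. For such a pair, let $w$ be $c_0$ times a maximizer in the definition of $\psi_j(T)$, so that $0<w(T)<1$. With the corresponding $z$, set
$$\xi_{j,T}=\big(z,\ (1-w(T))u_j\big).$$
At this point, constraint $(j,T)$ holds with equality, and every other constraint has slack at least
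$$\min\{\delta,\ c_0\psi_j(T)\}>2\epsilon. \tag{15}$$
Letting $t\to\infty$ shows that the tightened steady-state constraints hold strictly. Multiplying $\xi_{j,T}$ by a factor slightly greater than one therefore violates $(j,T)$ and nothing else. Hence $t^*(\epsilon)\ge T$.

Next we use a midpoint argument in the manner of the hiding sets of Kaibel and Weltge [11]. Let the polyhedron $\mathcal P$ satisfy (3). The origin is interior to $\mathcal P$, so its inequalities can be written as $\ell(\xi)\le1$ with $\ell$ linear. No multiple of $\xi_{j,T}$ by a factor greater than one lies in $\mathcal P$. So one of these inequalities has $\ell(\xi_{j,T})\ge1$.

The same $\ell$ cannot serve two essential pairs. Indeed, by (15), at the midpoint of their two points every constraint has slack at least $\epsilon'$, for some $\epsilon'\in(\epsilon,1)$. The midpoint thus lies in
$$(1-\epsilon')O_\infty\subseteq\frac{1-\epsilon'}{1-\epsilon}\,\mathcal P,$$
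where $\ell<1$. Hence $N_{\min}(\epsilon)$ is at least the number of essential pairs.

By Theorem 2, $(j,T)$ is essential whenever $j\in J$ and $T+L_0<\tau_j(2\epsilon/c_0)$, where $L_0$ is chosen to work for all $j$. Together with (6), this proves the lower bounds. Both constructions apply at $\epsilon=0$, which gives the last assertion. ∎

We can now express the answer in terms of the eigenvalues.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and let $\mu=\max_{j\in J}\mu_j$.*

*(a) The following are equivalent: $\mu=0$; $O_\infty$ is a polyhedron; $t^*(0)<\infty$; and $t^*(\epsilon)$ stays bounded as $\epsilon\to0$.*

*(b) If $\mu>0$, then*
$$\limsup_{\epsilon\to0}\frac{t^*(\epsilon)}{\ln(1/\epsilon)}=\frac1{\ln(1/\mu)}.$$

*(c) If $\mu>0$ and the eigenvalues of $A$ are generic, then (4) holds, and both $N(\epsilon)$ and $N_{\min}(\epsilon)$ equal*
$$\sum_{j\in J:\ \mu_j>0}\frac{\ln(1/\epsilon)}{\ln(1/\mu_j)}+O(1).$$

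*Proof.* By Theorem 1, $\tau_j(\epsilon)\le\tau_j(0)<\infty$ when $\mu_j=0$. When $\mu_j>0$, the ratio $\tau_j(\epsilon)/\ln(1/\epsilon)$ has limit superior $1/\ln(1/\mu_j)$, and so $\tau_j(0)=\infty$. Theorem 3 now gives (a) and (b). In (c), every $\Delta_j$ has generic roots, so (9) applies with $\kappa=0$ whenever $\mu_j>0$. ∎

**Remark 3.** For a single output with $H_0\ne0$, both constraints belong to $J$, and each $\Delta_j$ is the characteristic polynomial of $A$. Theorem 1 then describes $t^*(\epsilon)$ directly. For example, a second-order system with a double eigenvalue $\rho>0$ has
$$t^*(\epsilon)=\frac{\ln(1/\epsilon)-\ln\ln(1/\epsilon)}{\ln(1/\rho)}+O(1).$$

### B. Matrix Power Series

We now modify the power series method of [3] so that it attains the true rate. Let $\gamma\geq1$ be the least number with $-\mathbb Y\subseteq\gamma\mathbb Y$. For box constraints, this is the asymmetry used in [3]. For $0<\epsilon<1$, put
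$$\gamma_\epsilon=\frac{\gamma+1-\epsilon}{\epsilon}.$$

**Theorem 5.** *Suppose Assumption 1 holds and $A^{m+1}=\sum_{i=0}^m\alpha_iA^i$. Let $a^+=\sum_i\max\{\alpha_i,0\}$ and $a^-=\sum_i\max\{-\alpha_i,0\}$. If*
$$a^++\gamma_\epsilon a^-\le1, \tag{16}$$
*then $t^*(\epsilon)\le m$. Conversely, if $q=1$ and $H_0\ne0$, an expansion satisfying (16) exists with $m=t^*(\epsilon)$.*

*Proof.* The expansion gives
$$y(t+m+1)=\sum_i\alpha_iy(t+i)+(1-a^++a^-)H_0u,$$
and the last coefficient is nonnegative. Suppose $y(t),\dots,y(t+m)\in\mathbb Y$ and $H_0u\in(1-\epsilon)\mathbb Y$. By convexity, $y(t+m+1)$ lies in $\mathbb Y$ scaled by
$$a^++\gamma a^-+(1-a^++a^-)(1-\epsilon)=1-\epsilon+\epsilon(a^++\gamma_\epsilon a^-)\le1.$$
Induction on $t$ proves the first claim.

For the converse, rescale the output, changing its sign if needed, so that $\mathbb Y=[-\gamma,1]$. Choose $u$ with $H_0u=1-\epsilon$, and let $m=t^*(\epsilon)$. After dividing $z$ by $\epsilon$, the inequalities $-\gamma_\epsilon\le CA^iz\le1$ for $i\le m$ imply $CA^{m+1}z\le1$. The affine Farkas lemma gives $CA^{m+1}=\sum_i\alpha_iCA^i$ with (16). Multiplying by powers of $A$ and using observability removes $C$. ∎

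**Remark 4.** The condition in [3, Thm. 7] is
$$(1+\gamma(1-\epsilon))a^++(\gamma+1-\epsilon)a^-\le\epsilon.$$
It forces $\rho(A)^{m+1}\le a^++a^-\le\epsilon$, so no choice of expansion frees that bound from the spectral radius. Condition (16) replaces the coefficient of $a^+$ by $\epsilon$, so that only the negative coefficients must be small. It is the unforced condition of [3, Thm. 1] with asymmetry $\gamma_\epsilon$.

Suppose the minimal polynomial $\Delta$ of $A$ is of Type I or II. For a polynomial $R$, let $R^+$ be the sum of its positive coefficients, and $R^-$ the sum of the absolute values of its negative ones.

**Algorithm 1** (upper bound on $t^*(\epsilon)$)

*Input:* $\Delta,\gamma,\epsilon$. *Output:* $m$ with $t^*(\epsilon)\le m$.

1. Find $F$ and $a$ as in (8). Multiply $F$ by a power of $s$ so that its degree $M$ is at least $\deg\Delta$.
2. Set $t=M$ and $R=F\bmod\Delta$.
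3. If $R^++\gamma_\epsilon R^-\le1-a$, return $m=t-1$.
4. Replace $R$ by $sR\bmod\Delta$, increase $t$ by one, and go to step 3.

Step 4 is the Cayley–Hamilton recursion of [3]. Only its initial condition and the stopping rule have changed.

**Theorem 6.** *Under Assumption 1, with $\Delta$ of Type I or II, Algorithm 1 terminates and returns $m\ge t^*(\epsilon)$. If Assumption 2 also holds and $\Delta_j=\Delta$ for some $j\in J$, then $m=t^*(\epsilon)+O(1)$ as $\epsilon\to0$. This includes the case $q=1$, $H_0\ne0$.*

*Proof.* At each visit to step 3,
$$A^t=\sum_{i<M}\alpha_iA^{t-M+i}+R(A).$$
Combining equal powers cannot increase $a^+$ or $a^-$, so the stopping rule implies (16).

The polynomial $R$ equals $\Delta_o$ times the remainder of $s^{t-M}F/\Delta_o$ modulo $\Delta_c$. If there are no critical roots, then $R=0$ and the algorithm stops at once. Otherwise the coefficients of $R$ are $O(t^\kappa\mu^t)$, where $\mu$ and $\kappa$ belong to $\Delta$. Since $\gamma_\epsilon=O(1/\epsilon)$, the algorithm stops with $m\le\tau(\epsilon)+O(1)$, by (9). Theorem 3 completes the proof. ∎

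### C. Numerical Comparison

Take an observable second-order system with one output, $H_0\ne0$, $\mathbb Y=[-1,1]$, and eigenvalues $\rho=0.99$ and $\mu=0.5$. Here the index and both power series bounds follow from explicit inequalities.

For $m\ge1$, we have $A^{m+1}=\alpha A^m-\beta I$ with
$$\alpha=\frac{\rho^{m+1}-\mu^{m+1}}{\rho^m-\mu^m},\qquad \beta=\frac{(\rho-\mu)(\rho\mu)^m}{\rho^m-\mu^m}.$$
Condition (16) becomes
$$(1-\rho)\mu^{-m}-(1-\mu)\rho^{-m}\ge(\rho-\mu)\gamma_\epsilon. \tag{17}$$
If (17) fails, the free response with $w(0)=-\gamma_\epsilon$ and $w(m)=1$ has $w(m+1)>1$. This response is $c_1\rho^t-c_2\mu^t$ with $c_1,c_2>0$, so its increments can change sign only from positive to negative. It therefore increases up to time $m+1$, and the output $1-\epsilon+\epsilon w(t)$ first leaves $\mathbb Y$ at that time. Hence $t^*(\epsilon)$ is the least $m$ satisfying (17).

Algorithm 1 with $F=s(s-0.99)$ returns the least $m$ with $2^m\ge100(1+0.99\gamma_\epsilon)$. Algorithm 3 of [3] returns the least $m\geq1$ with $1.5\rho^{m+1}-1.99\mu^{m+1}\le0.49/\gamma_\epsilon$. The values are as follows.

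| $\epsilon$ | $t^*(\epsilon)$ | Algorithm 1 | Algorithm 3 of [3] |
|---|---|---|---|
| $10^{-2}$ | 14 | 15 | 638 |
| $10^{-4}$ | 20 | 21 | 1096 |
| $10^{-6}$ | 27 | 28 | 1554 |

As a second example, the single-output system in [3, Sec. II-C] has eigenvalues $0.9\pm0.25\mathrm i$ and $-0.98$. None is positive. By Theorem 4, adding a constant input through any $B$ and $D$ gives a MAS that is finitely determined without tightening.

## IV. Conclusions and Future Work

For a fixed stable, observable system with nondegenerate polytopic constraints, steady-state tightening is an optimal polyhedral approximation of the MAS, up to a bounded number of inequalities as $\epsilon\to0$. Its cost is governed by the critical radii of the constraints that limit the steady state. For generic eigenvalues, each critical radius is zero or a positive eigenvalue below the spectral radius.

Two questions remain open. The first is the degenerate case $\sigma_j=1$, where a constraint can be active in steady state only together with others and the lower-bound construction does not apply. The second is to find estimates that are uniform in the eigenvalues, in particular as a complex pair approaches the positive real axis.
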